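# Ellipsoid-Ranging LSH: Maximum Inner Product Search with a Query Exponent Logarithmic in the Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2018a) introduced RANGE-LSH, which accelerates maximum inner product search (MIPS) by normalizing groups of items with similar 2-norms separately. If many items have 2-norm about $U$ and the allowed error is $\epsilon$, its query time bound is still $n^{1-O(\epsilon/U)}$. The same holds for its successors, including data-dependent hashing. We propose ELLIPSOID-LSH, which normalizes sub-datasets by ellipsoids and lets each query choose among precomputed normalizations. On every dataset of dimension $O(\log n)$, it achieves query time $n^{1-1/\tilde O(\log(U/\epsilon))}$ with near-linear space and preprocessing, an exponential improvement in how the exponent depends on the norms. The bound holds in any dimension when the items are close to a subspace of dimension $O(\log n)$. We also show that in logarithmic dimension, non-negative and unsigned MIPS admit any constant approximation ratio in polynomially sublinear time that does not depend on the norms at all.

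## 1 Introduction

In maximum inner product search (MIPS), a dataset $\mathcal S\subset\mathbb R^d$ of $n$ items is indexed so that, for a unit query vector $q$, one can quickly find an item whose *score* $q^\top x$ is close to
$$\mathrm{OPT}(q)=\max_{x\in\mathcal S}q^\top x .$$
The problem is central to recommendation and to retrieval with learned embeddings. In $c$-approximate MIPS with threshold $S_0$, an item of score at least $cS_0$ must be returned whenever $\mathrm{OPT}(q)\ge S_0$. It is enough to achieve additive error $\epsilon=(1-c)S_0$.

Geometric methods work well in fixed dimension. However, partition trees save only a factor $n^{\Theta(1/d)}$ over linear scan (Matoušek, 1992), and coresets have size exponential in $d$ (Agarwal et al., 2004). Shrivastava and Li (2014) obtained dimension-free bounds from locality sensitive hashing (LSH), and Neyshabur and Srebro (2015) improved them with SIMPLE-LSH. Both divide all items by the largest 2-norm $U$, which makes them slow when $U$ is large. RANGE-LSH (Yan et al., 2018a) protects the short items from this normalization, and stronger hash families improve its constants (Ahle et al., 2016; Yan et al., 2018b).

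The long items remain expensive. Write a query time as $n^{1-\delta}$ and call $\delta$ the *saving*. On items of 2-norm about $U$, all these hashing algorithms have saving $\Theta(\epsilon/U)$.

We propose ELLIPSOID-LSH to overcome this limit. Suppose the items lie within distance $W$ of a subspace of dimension $s$. One may always take $(s,W)=(d,0)$ or $(0,U)$. Theorem 1 gives saving $\Omega(1/(D\log^3D))$, where
$$D=\frac W\epsilon+\Big(1+\frac s{\ln n}\Big)\log\frac{4U}{\epsilon}. \tag{1}$$
Only the distance to the subspace enters linearly. Theorem 2 measures the error relative to the range of the scores and involves no norms. The table compares the guarantees for $d=O(\log n)$, fixed $c$, and a large ratio $R=U/\epsilon$, when a constant fraction of the items have 2-norm $\Theta(U)$.

| Algorithm | Queries | Saving |
|---|---|---|
| SIMPLE-LSH, RANGE-LSH | online | $\Theta(1/R)$ |
| Norm ranging with cross-polytope or data-dependent LSH | online | $\Theta(1/R)$ |
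| Polynomial method (Alman et al., 2016) | batch only | $\tilde\Omega(R^{-1/3})$ |
| **Theorem 1** | online | $\Omega\big(1/(\log R\,(\log\log R)^3)\big)$ |
| **Theorem 2**, non-negative or unsigned scores | online | $\Omega(1)$ |

Both theorems hold for worst-case real inputs. We work in the real RAM model, with Gaussian sampling and polynomial-time spectral decomposition. Logarithms written $\log$ are to base 2, and sets of vectors may contain repetitions.

## 2 Locality Sensitive Hashing for MIPS

### 2.1 Sign Random Projection

Sign random projection hashes a vector to the sign of its inner product with a standard Gaussian vector. Two unit vectors at angle $\phi$ collide with probability $1-\phi/\pi$ (Charikar, 2002). For an item vector $y$ and a query vector $g$ in the unit ball, we apply it to
$$\big[y;\sqrt{1-\|y\|^2};0\big]\quad\text{and}\quad\big[g/2;0;\sqrt{1-\|g\|^2/4}\big].$$
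This is the transformation of SIMPLE-LSH with the query shortened. One such *hash bit* agrees on $y$ and $g$ with probability $P(g^\top y)$, where $P(t)=\frac12+\frac1\pi\arcsin\frac t2$. Direct calculation gives
$$\tfrac13\le P\le\tfrac23\ \text{ on }[-1,1],\qquad P'\ge\tfrac1{2\pi}\ \text{ and }\ \tfrac15\le(\ln P)'\le1\ \text{ on }[-1,\tfrac32]. \tag{2}$$
A sequence of independent hash bits defines a hash table, whose *buckets* are the sets of items sharing a code.

### 2.2 SIMPLE-LSH and RANGE-LSH

SIMPLE-LSH has query time $O(n^\rho\log n)$ with $\rho=G(c,S_0/U)$, where
$$G(c,S)=\frac{\ln(1-\arccos(S)/\pi)}{\ln(1-\arccos(cS)/\pi)}.$$
RANGE-LSH sorts the items by 2-norm and cuts them into sub-datasets. A sub-dataset with $n_j$ items and largest 2-norm $U_j$ costs about $n_j^{\rho_j}$, with $\rho_j=G(c,S_0/U_j)$. Theorem 1 of Yan et al. (2018a) shows that the total is below the bound of SIMPLE-LSH, provided there are not too many sub-datasets and few of them have $U_j=U$.

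### 2.3 Stronger Bounds

Yan et al. (2018b) combine norm ranging with cross-polytope LSH. Ahle et al. (2016) apply the data-dependent hashing of Andoni and Razenshteyn (2015) to MIPS. These replace $G(c,S)$ by
$$\frac{(1-S)(1+cS)}{(1+S)(1-cS)}\quad\text{and}\quad\frac{1-S}{1+(1-2c)S}, \tag{3}$$
respectively. Andoni et al. (2017) give the corresponding time-space trade-off and prove it optimal for a class of hashing schemes in high dimension. The batch algorithm of Alman et al. (2016) does better, but its saving is still polynomial in $\epsilon/U$.

For the Boolean partial match problem in dimension $C\log n$, Chan (2019) and Andoni et al. (2025) obtain saving $1/\tilde O(C)$. Our bounds have this dependence on the dimension for approximate search over real vectors.

## 3 Ellipsoid-Ranging LSH

We first explain why grouping by 2-norm is not enough. We then present ELLIPSOID-LSH and its guarantee, and finally construct the partition it relies on.

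### 3.1 RANGE-LSH on Long Items

For $S\le1/2$, the function $G(c,S)$ and both exponents in (3) equal $1-\Theta((1-c)S)$. Suppose that $U\ge4S_0$ and that $n^{1-o(1)}$ items have 2-norm at least $U/2$. However the dataset is partitioned, the sub-datasets containing these items give
$$\sum_jn_j^{\rho_j}\ge n^{1-O(\epsilon/U)-o(1)}.$$

Hashing is slow when typical scores are close to the optimum, compared with the normalization constant. We turn this situation to our advantage. In it, some hash bucket must be very thin in the direction of the query. We arrange that no large bucket is thin in many directions, so naming a thin bucket confines the query to the neighborhood of a small subspace. This information lets us enclose the items in ellipsoids that are half as wide along the query.

At each step, therefore, either hashing removes many low-scoring items or the normalization constant is halved. Only $O(\log(U/\epsilon))$ steps are needed.

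Several ingredients have precedents. Repeatedly extracting dense subsets that fit in a smaller body follows Andoni and Razenshteyn (2015). Dunagan and Vempala (2004) use a volume argument to bound outlier removal. The decay of variance under reweighting is familiar from stochastic localization (Eldan, 2013). Lovett (2016) combines ellipsoidal rounding with random hyperplanes to find structure in low-rank matrices. Pisier (1989) proves a related trade-off for covering a convex body and its polar by ellipsoids. The proofs in this section do not invoke these results.

### 3.2 Ellipsoid-Ranging LSH

Items and queries are represented by vectors $y=(y_1,y_2)$ and $g=(g_1,g_2)$ in $\mathbb R^r\times\mathbb R^d$. The first block is renormalized repeatedly, and the second holds the component orthogonal to the subspace. For a power of two $\gamma$ and a real number $p$, put
$$\ell=\log\gamma,\qquad X=\ell+\frac{p\gamma^2}{r},\qquad\beta=\frac{2^{-21}}{\ell X},\qquad\theta=\frac{\beta}{10\gamma}. \tag{4}$$

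**Definition 1.** A *chart* for a set $C$ consists of a positive definite $r\times r$ matrix $A$ and a partition of $C$ into *cells* and one *leftover*. The leftover has at most $e^{-p}|C|$ members. Each cell has a center $\xi$ such that $\|A(y_1-\xi)\|\le1/2$ for all its members. The chart *fits* $g$ if $\|A^{-1}g_1\|\le1/4$.

**Lemma 1.** *Let $n$ be sufficiently large, $r\le\ln^2n$, $4\le\gamma\le\sqrt r$ and $1\le p\le r$. Let $Z$ be a set of at most $n$ vectors with $\|y_1\|\le1/2$ and $\|y_2\|^2\le\beta$. For some*
$$M=e^{O(r\ell/\gamma)}(\log n)^{O(\ell)},$$
*a randomized procedure running in time $nM(r+d)^{O(1)}$ splits $Z$ into at most $M$ parts. It gives each part at most $M$ charts, each with at most $M$ cells. For every fixed $g$ with $\|g\|\le1$, with probability at least $1-n^{-3}$, every part $C$ satisfying*
$$\max_{y\in C}g^\top y-\operatorname*{mean}_{y\in C}g^\top y\le\theta \tag{5}$$
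*has a chart that fits $g$.*

Lemma 1 is proved in Section 3.3.

**Parameters.** Fix $0<\sigma\le1$ and a large absolute constant $C_0$. With $D$ as in (1) and $\tau=\log(4U/\epsilon)$, set
$$T=\lceil\tau\rceil,\qquad r=\lceil D\ln n/\tau\rceil\ge\max\{s,\ln n\}.$$
Let $\gamma\ge4$ be the smallest power of two with $\gamma/\log\gamma\ge C_0D/\sigma$. Using (4), set
$$p=\frac r{\gamma^2\ell},\qquad\Lambda=\Big\lceil\frac{15p}\theta\Big\rceil,\qquad N_j=\frac{2^{T-j}\epsilon}{2\theta}\quad(j\le T).$$
If $p<1$, or if $n$ is below a constant depending on $\sigma$, we use linear scan. Otherwise the index consists of $5\cdot4^T$ independent trees.

**Normalization.** Each node has a level $j$, and $N_j$ is its normalization constant. Let $x^\parallel$ be the projection of $x$ onto the subspace, written in orthonormal coordinates and padded with zeros to length $r$. Let $x^\perp$ be the remaining component. At level $j$ we use
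$$y_2(x)=\frac{\sqrt\beta\,x^\perp}{W},\qquad g_2=\frac{Wq^\perp}{\sqrt\beta N_j},$$
with both equal to zero if $W=0$. Since $\gamma\ge W/\epsilon$, we have $\|g_2\|\le\sqrt\beta W/(5\gamma\epsilon)\le1/2$.

The query also keeps an offset $o$. For every item of a visited node we maintain
$$q^\top x=o+N_j\,g^\top y(x),\qquad\|y_1(x)\|\le\tfrac12,\qquad\|g_1\|\le\tfrac12. \tag{6}$$
In particular, $y(x)$ and $g$ lie in the unit ball. At the root, $j=0$, $o=0$, $y_1=x^\parallel/(2U)$ and $g_1=2Uq^\parallel/N_0$. This satisfies (6) because $N_0\ge2U/\theta$. On entering a cell of a chart that fits $g$, we preserve (6) by the simultaneous update
$$y_1\leftarrow A(y_1-\xi),\quad g_1\leftarrow2A^{-1}g_1,\quad o\leftarrow o+N_jg_1^\top\xi,\quad j\leftarrow j+1. \tag{7}$$

Algorithms 1 and 2 build and search one tree. The counters $a$ and $b$ record the numbers of hashing steps and leftover steps, and are zero at the root.

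---

**Algorithm 1** ELLIPSOID-LSH: Index Building

**Input:** a set $Z$ of items with their vectors, level $j$, counters $a,b$

1. If $a=T$ or $b=T$, store $Z$ as a leaf and stop.
2. Apply Lemma 1 to $Z$. Store each part with its mean and its charts.
3. If $j<T$, then for each chart of each part:
   - recurse on every cell, renormalized by (7), with $(j+1,a,b)$;
   - recurse on the leftover, if non-empty, with $(j,a,b+1)$.
4. For each part, draw $3^\Lambda$ fresh hash tables of $\Lambda$ bits. Recurse on every non-empty bucket with $(j,a+1,b)$.

---

**Algorithm 2** ELLIPSOID-LSH: Query Processing

**Input:** a node, the pair $(g,o)$, a guess $\alpha$ of $\mathrm{OPT}(q)$

1. If the node is a leaf, scan its items and return.
2. Let $t=(\alpha-o)/N_j$. Call a part $C$ *close* if $t-\operatorname{mean}_Cg^\top y\le\theta$.
3. For each close part:
   - if $j=T$, examine $\lceil\log n\rceil$ independent uniform items of the part;
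   - otherwise take its first chart that fits $g$, if any, and visit all its cells and its leftover.
4. For each other part, if $t\le3/2$, visit the bucket of $g$ in each of the first $\lceil P(t)^{-\Lambda}\rceil$ tables.

---

Step 4 occurs only with $t>-1$, so enough tables are available. To answer a query, we run Algorithm 2 on every tree for every multiple $\alpha$ of $\epsilon/\Lambda$ in $[-U,2U]$. Each run scans at most
$$K=\lceil8\cdot32^Tne^{-pT}\rceil$$
leaf items and skips any further ones. We return the best item examined.

**Theorem 1.** *For every $0<\sigma\le1$ there is $\kappa>0$ such that the following holds. Let the $n$ items have 2-norm at most $U$ and lie within distance $W$ of a given $s$-dimensional subspace. Let $0<\epsilon\le U$ and define $D$ by (1). Then ELLIPSOID-LSH is built in time and space $O^*(n^{1+\sigma})$. For every fixed unit query $q$, with probability at least $0.9$ it returns an item of score at least $\mathrm{OPT}(q)-\epsilon$, in time*
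$$O^*\Big(n^{1-\frac{\kappa}{D\log^3D}}\Big).$$
*Here $O^*$ hides a constant depending on $\sigma$ and a fixed polynomial in $d$, $\log n$ and $U/\epsilon$.*

*Proof.* We have $D\ln n\le rT\le4D\ln n$ and $\gamma=O_\sigma(D\log D)$. Hence, for some $\kappa=\kappa(\sigma)\le1$,
$$\frac{r\ell T}{\gamma}\le\frac{4\sigma\ln n}{C_0},\qquad pT\ge\frac{D\ln n}{\gamma^2\ell}\ge\frac{\kappa\ln n}{D\log^3D}. \tag{8}$$
If $p<1$, then $n\le e^Tne^{-pT}$ and $e^T$ is polynomial in $U/\epsilon$, so linear scan meets the bound.

Assume $p\ge1$. Then $\gamma\le\sqrt r$, and (8) gives $\sqrt r\,T\le\ln n$. Thus $r\le\ln^2n$, so Lemma 1 applies. Also $T\le\sqrt{\ln n}$, $\ell=O(\log\log n)$ and $\Lambda=O(r\ell/\gamma)$.

A tree has depth at most $3T$, and a node has at most $M^{O(1)}6^\Lambda$ children. The total number of nodes, parts, charts and hash bits in a tree, even multiplied by $M$, is therefore at most
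$$e^{O(r\ell T/\gamma)}(\log n)^{O(\ell T)}\le n^{O(\sigma/C_0)+o(1)}\le n^{\sigma/2}, \tag{9}$$
if $C_0$ and $n$ are large enough.

*Correctness without the scan limit.* Fix one tree and a guess with $0\le\alpha-\mathrm{OPT}(q)\le\epsilon/\Lambda$. Put $f(x)=\alpha-q^\top x$, so that $0\le f\le3U$. Call an item *good* if $f(x)\le\epsilon$ and *bad* otherwise. Every good item is a valid answer. By (6),
$$t-g^\top y(x)=f(x)/N_j\ge0.$$
So every close part satisfies (5). The vector $g$ at a node is determined before that node's random choices are made. By Lemma 1 and (9), except with probability $n^{-2}$, every close part of a visited node has a fitting chart.

Follow an optimal item $x^\star$ down the tree. If its part is close, $j<T$, and a chart fits, then it lies in a visited cell or leftover. If its part is not close, we have
$$0\le t-g^\top y(x^\star)\le\frac{\epsilon}{\Lambda N_T}\le\frac1{2\Lambda}.$$
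Thus $t\le3/2$. By (2), $x^\star$ collides with the query in each table with probability at least $e^{-1/2}P(t)^\Lambda$. It lies in a visited bucket with conditional probability at least $1-\exp(-e^{-1/2})>1/4$, and we follow the first such bucket.

There are at most $T$ hashing steps, so with probability at least $4^{-T}$ none of them loses $x^\star$. Barring a failure of Lemma 1, it then reaches a visited leaf or a close part of level $T$. In the latter case the mean of $f$ over the part is at most $\theta N_T=\epsilon/2$. At least half of that part is good, and sampling misses with probability at most $1/n$. So the unlimited run examines a good item with probability at least $4^{-T}-2/n$.

*The number of bad items.* For a node $v$ with item set $Z_v$, level $j$ and counters $a,b$, define
$$\Phi(v)=\Big(\frac{e^{2p}}2\Big)^a\sum_{x\in Z_v}f(x)^p,\qquad\Psi(v)=2^{-(j+a+b)}e^{pb}|Z_v|.$$
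We claim that for each of these weights, the expected total over the visited children of a visited node is at most the weight of the node. It suffices to check each part $C$ separately.

Suppose a chart is used. Its cells and leftover partition $C$, so $\Phi$ is unchanged. The claim for $\Psi$ follows from $\frac12(|C|+e^pe^{-p}|C|)=|C|$.

Suppose instead that the tables are used. They are independent of the event that the query reaches this step. By (2), the expected number of visited buckets containing $x$ is
$$\lceil P(t)^{-\Lambda}\rceil P(g^\top y(x))^\Lambda\le2\exp\Big(-\frac{\Lambda f(x)}{5N_j}\Big).$$
This is at most 2, which proves the claim for $\Psi$. For $\Phi$, note that for all $u\ge0$,
$$u^pe^{-\Lambda u/5}\le\Big(\frac{5p}{e\Lambda}\Big)^p\le\Big(\frac\theta{3e}\Big)^p\le e^{-2p}\theta^p.$$
The expected sum of $f^p$ over the visited buckets is thus at most $2e^{-2p}|C|(\theta N_j)^p$. Since $C$ is not close, the mean of $f$ over $C$ exceeds $\theta N_j$. Jensen's inequality gives $|C|(\theta N_j)^p\le\sum_{x\in C}f(x)^p$, and the claim follows.

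At the root, $\Phi\le n(3U)^p$ and $\Psi=n$. We use $\Phi$ for leaves with $a=T$ and $\Psi$ for leaves with $b=T$. As $3U/\epsilon\le e^T$, the expected number of bad items in visited leaves, counted with multiplicity, is at most
$$2^Te^{-2pT}(3U/\epsilon)^pn+8^Te^{-pT}n\le2\cdot8^Tne^{-pT}.$$
By Markov's inequality this number reaches $K$ with probability at most $4^{-T}/4$. When it is below $K$, a successful unlimited run remains successful under the scan limit. Since $4^T=n^{o(1)}$, one tree succeeds with probability at least $4^{-T}/2$. All $5\cdot4^T$ trees fail with probability at most $e^{-5/2}<0.1$.

*Complexity.* By Lemma 1 and (9), the trees are built in time $O^*(n^{1+\sigma})$. A query makes $O(4^T\Lambda U/\epsilon)=O^*(1)$ runs, each costing $O^*(n^{\sigma/2}+K)$. The stated bound follows from (8). ∎

Theorem 1 places no condition on the distribution of the 2-norms. With $\epsilon=(1-c)S_0$ it solves the same problem as RANGE-LSH. It improves on the bounds of Section 3.1 whenever $D\log^3D$ is a sufficiently small multiple of $U/\epsilon$. Taking $s=d$ shows that, for large fixed $R=U/\epsilon$, this covers all datasets of dimension up to $R\log n/\log^5R$. In higher dimension it covers datasets whose large components lie in few directions, such as low-rank embeddings with noise.

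The theorem gives no improvement if the items stay at distance $\Omega(U)$ from every subspace of small dimension. This is the regime of the hashing lower bound of Andoni et al. (2017). One can choose the better of Theorem 1 and (3) separately for each norm range, so the combined exponent is never worse than the earlier ones.

### 3.3 Ellipsoid Partitioning

We now prove Lemma 1. The first step shows that (5) forces a thin bucket. Write $\Sigma_B$ for the covariance matrix of the uniform distribution on $B$.

**Lemma 2.** *Let $C$ be a non-empty finite set in the unit ball, let $\|g\|\le1$, and assume (5). For an integer $\lambda\ge1$, draw $\lambda-1$ hash bits and form the buckets of $C$ for every prefix of length $0,\dots,\lambda-1$. With probability at least $4^{-\lambda}$, one of these buckets $B$ satisfies*
$$|B|\ge4^{-\lambda}|C|\quad\text{and}\quad g^\top\Sigma_Bg\le10\theta/\lambda. \tag{10}$$

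*Proof.* Put $u(y)=g^\top y$, and let $\mu_i$ be the distribution on $C$ proportional to $P(u)^i$. For independent copies $u,u'$, we have $\operatorname{Cov}(u,P(u))=\frac12\mathbb E(u-u')(P(u)-P(u'))$. So (2) gives
$$\mathbb E_{\mu_{i+1}}u-\mathbb E_{\mu_i}u=\frac{\operatorname{Cov}_{\mu_i}(u,P(u))}{\mathbb E_{\mu_i}P(u)}\ge\frac15\operatorname{Var}_{\mu_i}u.$$
By (5), these increments sum to at most $\theta$. Hence $\operatorname{Var}_{\mu_i}u\le5\theta/\lambda$ for some $i<\lambda$.

Let $B$ be the bucket of $g$ under the first $i$ bits, so that $\mathbb E|B|\ge3^{-i}|C|$. Consider the size-biased law $\mathbb P^*(\mathcal E)=\mathbb E[|B|\mathbf 1_{\mathcal E}]/\mathbb E|B|$. Under this law, a uniform member of $B$ has distribution $\mu_i$. The law of total variance gives $\mathbb E^*[g^\top\Sigma_Bg]\le5\theta/\lambda$.

The variance bound in (10) thus fails with $\mathbb P^*$-probability at most $1/2$. Also $\mathbb P^*(|B|<\mathbb E|B|/4)\le1/4$. So (10) has $\mathbb P^*$-probability at least $1/4$. Its ordinary probability is at least $\mathbb E|B|/(4|C|)\ge4^{-\lambda}$. ∎

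*Proof of Lemma 1.* We extract one part at a time from the vectors not yet assigned. During an extraction we keep a candidate set $C$ and an ellipsoid around it, and shrink both until two tests are passed.

*The ellipsoid.* Let $k=r+d$ and $L=2+\ln(1/\beta)$. Since $2\le\ell\le X\le\ell+\gamma^2$, we have $L\le11X$ and $L=O(\ell)$. For a positive definite $k\times k$ matrix $H$, write
$$\tilde y=\sqrt r\,H^{1/2}y,\qquad Y_y=\tilde y\tilde y^\top+\beta H,\qquad V(H)=-\ln\det(\beta H).$$
Call $H$ *admissible* for $C$ if $\operatorname{tr}Y_y\le k$ for all $y\in C$. In that case the inequality $\ln z\le z-1$ gives
$$0\le\|\tilde y\|^2\le k-\operatorname{tr}(\beta H)\le V(H). \tag{11}$$
We start with all unassigned vectors and $H=\frac k{k+2r}\operatorname{diag}(I_r,\beta^{-1}I_d)$. This matrix is admissible and has $V(H)\le rL$.

Suppose that $J$ is symmetric, $I+J\succ0$, and $\operatorname{tr}(JY_y)\le\zeta$ on a non-empty subset $C'\subseteq C$. Then $0<\operatorname{tr}((I+J)Y_y)\le k+\zeta$ on $C'$. Therefore
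$$H'=\frac k{k+\zeta}H^{1/2}(I+J)H^{1/2}$$
is admissible for $C'$, and
$$V(H)-V(H')\ge\ln\det(I+J)-\zeta. \tag{12}$$
A *move* replaces $(C,H)$ by $(C',H')$ and starts a new round. Our moves decrease $V$, so $V(H)\le rL$ throughout.

*One round.* Let $\lambda_0=\lceil r/\gamma^2\rceil$ and $m_0=\gamma\lambda_0\in[r/\gamma,2r/\gamma]$. The *scales* are the numbers $\lambda=2^i\lambda_0$ with $i\ge0$ and $\gamma\lambda<r$. There are between 1 and $\ell$ scales, and they sum to at most $2r/\gamma$.

For each scale, repeat the experiment of Lemma 2 on the current $C$ with fresh randomness $4^\lambda\lceil5\ln n\rceil$ times. Let $\mathcal F_\lambda$ be the family of resulting buckets of size at least $4^{-\lambda}|C|$. Then $|\mathcal F_\lambda|\le8^\lambda\lceil5\ln n\rceil$.

*First test.* For each scale and each $B\in\mathcal F_\lambda$, check whether
$$G_B=rH^{1/2}\Sigma_BH^{1/2}+\beta H$$
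has more than $m=\gamma\lambda$ eigenvalues that are at most $1/8$. If it does, the span of their eigenvectors contains an $m$-dimensional subspace orthogonal to the mean of $\tilde y$ over $B$. Let $\Pi$ be the orthogonal projection onto that subspace.

The mean of $\operatorname{tr}(\Pi Y_y)$ over $B$ equals $\operatorname{tr}(\Pi G_B)\le m/8$. So at least half of $B$ has $\operatorname{tr}(\Pi Y_y)\le m/4$. Move to this subset with $J=3\Pi$ and $\zeta=3m/4$. By (12), $V$ decreases by at least $m(\ln4-3/4)\ge\gamma\lambda/2$, while $\ln|C|$ decreases by at most $3\lambda$.

*Second test.* Suppose the first test makes no move. For every tuple $(B_\lambda)$ containing one bucket from each family, define
$$Q=I+\frac\gamma{2\beta\ell}\sum_\lambda\lambda\Big(\Sigma_{B_\lambda}+\frac\beta rI\Big). \tag{13}$$
Let $\omega_1\le\dots\le\omega_k$ be the eigenvalues of $rH^{1/2}QH^{1/2}$, with orthonormal eigenvectors $v_i$. This matrix dominates $\frac{\gamma\lambda}{2\beta\ell}G_{B_\lambda}$ for every scale. By the first test, $\omega_i\ge\gamma\lambda/(16\beta\ell)$ whenever $i>\gamma\lambda$. Taking the largest such scale gives
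$$\omega_i\ge\frac{\min\{i,r\}}{32\beta\ell}\qquad(i>m_0). \tag{14}$$

Put $F=\sum_{m_0<i\le r}\frac{m_0}{2i}v_iv_i^\top$. Then $0\preceq F\preceq I/2$ and $\operatorname{tr}F\le\frac{m_0}2\ln(r/m_0)\le m_0\ell/2$. The leftover of the tuple is
$$\{y\in C:\ \tilde y^\top F\tilde y>2m_0X\}.$$
If some leftover has more than $e^{-p}|C|$ members, move to it with $J=-F$ and $\zeta=-2m_0X$. We have $\ln\det(I-F)\ge-2\operatorname{tr}F\ge-m_0X$. So $V$ decreases by at least $m_0X\ge\gamma p$, while $\ln|C|$ decreases by at most $p$.

*The parts.* If neither test makes a move, output $C$ as a part. Every move decreases $V$ by some $\Delta\ge2$ and decreases $\ln|C|$ by at most $6\Delta/\gamma$. By (11), an extraction takes at most $rL$ rounds and outputs at least an $e^{-6rL/\gamma}$ fraction of the unassigned vectors. There are thus at most $1+e^{6rL/\gamma}\ln n$ parts.

*The charts.* Each tuple of the final round yields one chart, so a part has at most $8^{2r/\gamma}\lceil5\ln n\rceil^\ell$ charts. Fix a tuple and define the linear map $z_i(y)=v_i^\top\tilde y/\sqrt{\omega_i}$. Then $\|z(y)\|=\|Q^{-1/2}y\|\le\|y\|$. For $y\in C$ outside the leftover, (11) and (14) give
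$$\sum_{i>m_0}z_i(y)^2\le\frac{64\beta\ell}{m_0}\,\tilde y^\top F\tilde y+\frac{32\beta\ell}r\|\tilde y\|^2\le480\beta\ell X<60^{-2}. \tag{15}$$

The first $m_0$ coordinates of $z(y)$ lie in the unit ball. Among the members outside the leftover, greedily select a maximal subset whose pairwise distances in these coordinates exceed $1/60$. By a volume comparison, at most $121^{m_0}$ members are selected. Assign each $y$ outside the leftover to a selected $y'$ within distance $1/60$ in these coordinates. These groups are the cells, with centers $\xi=y_1'$. By (15),
$$\|Q^{-1/2}(y_1-\xi,0)\|\le\|z(y)-z(y')\|+\|y_2-y_2'\|\le\frac3{60}+2\sqrt\beta\le\frac1{12}.$$
Let $A$ be six times the square root of the upper left $r\times r$ block of $Q^{-1}$. Then $\|Av\|=6\|Q^{-1/2}(v,0)\|$ for all $v\in\mathbb R^r$, so Definition 1 is satisfied. All the counts above have the form allowed for $M$. Enumerating the parts, rounds, tuples and cells gives the running time.

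*Fitting the query.* Fix $g$, and condition on the past at the start of any round. If the current $C$ satisfies (5), Lemma 2 shows that every $\mathcal F_\lambda$ contains a bucket satisfying (10), except with probability $\ell n^{-5}$. There are at most $nrL$ rounds in total. So with probability at least $1-n^{-3}$ this conclusion holds in all rounds, including the final round of every part.

For a tuple of such buckets, (13) gives
$$g^\top Qg\le1+\frac1{2\beta\ell}\sum_\lambda(10\gamma\theta+\beta)\le2.$$
By Cauchy–Schwarz, $g_1^\top v=g^\top(v,0)\le\frac{\sqrt2}6\|Av\|$ for all $v$. Hence $\|A^{-1}g_1\|\le\sqrt2/6<1/4$, and the chart fits $g$. ∎

## 4 Extension to Norm-Free Search

The same index can replace $U$ by the range of the scores,
$$w(q)=\max_{x\in\mathcal S}q^\top x-\min_{x\in\mathcal S}q^\top x.$$
This quantity is at most $2U$ and can be arbitrarily smaller.

We use ellipsoidal rounding (Khachiyan, 1996). For a centrally symmetric set of $O(n)$ points in $\mathbb R^d$ with convex hull $\mathcal K$, one can compute in time $n(d\log n)^{O(1)}$ a centered ellipsoid $E$ in its span such that $E/\sqrt{2d}\subseteq\mathcal K\subseteq E$. Applying Theorem 1 directly after rounding would cost a factor $\log d$ in $D$, and the saving would vanish as $n$ grows. We avoid this loss by making the first renormalizations cheaper.

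**Theorem 2.** *For every $0<\sigma\le1$ there is $\kappa>0$ such that the following holds. Let $\mathcal S$ be any $n$ vectors in $\mathbb R^d$, let $0<\eta\le1$, and put $D=(1+d/\ln n)\log(8/\eta)$. An index can be built in time and space $O^*(n^{1+\sigma})$ that, for every fixed $q$, returns with probability at least $0.9$ an item of score at least $\mathrm{OPT}(q)-\eta\,w(q)$. The query time is $O^*(n^{1-\kappa/(D\log^3D)})$. Here $O^*$ hides a constant depending on $\sigma$ and a fixed polynomial in $d$, $\log n$ and $1/\eta$.*

*Proof.* Use the parameters of Section 3.2 with $s=d$, $W=0$ and $U/\epsilon=2/\eta$. As before, we may assume $p\ge1$. Given the root vectors, Algorithm 1 depends on $U$ and $\epsilon$ only through their ratio, so their values can be chosen at query time. We change the root and add levels above level 0.

*The root.* Fix an item $x_0$, round the set $\{\pm(x-x_0):x\in\mathcal S\}$, and map $E$ linearly onto a ball of radius $1/2$. This gives vectors $y_1(x)$, and a vector $\hat q$ in their span computable from $q$, such that
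$$q^\top x=q^\top x_0+\hat q^\top y_1(x).$$
Write $w=w(q)$. Since $\max_x|q^\top(x-x_0)|\in[w/2,w]$, we have $w\le\|\hat q\|\le2\sqrt{2d}\,w$. If $\hat q=0$, any item is optimal.

Otherwise try every $U=2^{-i}\|\hat q\|$ with $0\le i\le\log(2\sqrt{2d})$, and set $\epsilon=\eta U/2$. For each $U$, try every $\alpha$ for which $\alpha-q^\top x_0$ is a multiple of $\epsilon/\Lambda$ in $[0,2U]$. One choice satisfies
$$w\le U\le2w,\qquad0\le\alpha-\mathrm{OPT}(q)\le\epsilon/\Lambda.$$
For this choice, $\epsilon\le\eta w$ and $0\le f\le2U$.

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge2\sqrt{2d}\,\theta$. Place the root at level $-j_0$, with $o=q^\top x_0$ and $g_1=\hat q/N_{-j_0}$. Since $N_{-j_0}\ge2^{j_0+1}U/\theta\ge2\|\hat q\|$, invariant (6) holds.

*The negative levels.* At level $j<0$, apply Lemma 1 with the same $r$ and $p$, but with
$$\gamma_j=\gamma\,2^{\lfloor|j|/4\rfloor}.$$
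Use the corresponding $\theta_j$ from (4) to define close parts, and omit the hashing steps at these levels. The lemma applies because $j_0\ge1$ implies $2^{j_0}<4\sqrt{2d}\,\theta\le\sqrt d/\gamma$, and hence $\gamma_j\le\sqrt d\le\sqrt r$.

Doubling $\gamma$ in (4) decreases $\theta$ by a factor of at most 16. Thus $\theta_j\ge2^{-|j|}\theta$, and
$$\theta_jN_j\ge\theta N_0\ge2U.$$
For the correct guesses, every part at a negative level is therefore close. The analysis of $x^\star$, $\Phi$ and $\Psi$ in Theorem 1 applies unchanged, except that the root now has $\Psi=2^{j_0}n$. We multiply the scan limit by $2^{j_0}\le\sqrt d$ to account for this.

*The size of a tree.* A path has at most $T$ hashing steps, $T$ leftover steps, and $T$ cell steps from non-negative levels. Each has $e^{O(r\ell/\gamma)}(\log n)^{O(\log\log n)}$ choices. A path also has at most one cell step from each negative level, and
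$$\sum_{j<0}\frac{r\log\gamma_j}{\gamma_j}=O\Big(\frac{r\ell}\gamma\Big).$$
The depth is at most $3T+j_0=O(\sqrt{\log n})$. So the powers of $\log n$ and the possible orders of the three step types together contribute $n^{o(1)}$. The bound $n^{\sigma/2}$ in (9) still holds, and the complexity bounds follow as before. ∎

If all scores are non-negative, as for non-negative feature vectors, then $w(q)\le\mathrm{OPT}(q)$. Taking $\eta=1-c$ returns a score of at least $c\cdot\mathrm{OPT}(q)$. For unsigned MIPS, which maximizes $|q^\top x|$, add the negated items and take $\eta=(1-c)/2$. In both cases, for $d=O(\log n)$ and any fixed $c<1$, the query time is $n^{1-\Omega(1)}$. It involves neither a threshold $S_0$ nor the norms.

For scores of both signs, such a bound is unlikely. A multiplicative approximation reveals whether $\mathrm{OPT}(q)$ is positive. With one extra coordinate and binary search, it would solve exact maximum inner product between two sets of $n$ integer vectors. Under the Strong Exponential Time Hypothesis, that problem requires $n^{2-o(1)}$ time even in slowly growing dimension (Chen, 2020; Saha et al., 2026).

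## 5 Conclusions

Grouping items by 2-norm leaves the saving of hashing inversely proportional to the norms of the long items. ELLIPSOID-LSH replaces this dependence by a logarithmic one, up to $\log\log$ factors, for data in or near a subspace of logarithmic dimension. For non-negative and unsigned MIPS in logarithmic dimension, it removes the dependence entirely. These results are asymptotic: the constants are large, and we have not evaluated the index experimentally. We do not know whether the dependence on $D$ is optimal.
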